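# Sharp rates and time-uniform error bounds for mirror descent in latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mirror descent scheme of Crucinio (2025) for maximum marginal likelihood estimation, and its two sequential Monte Carlo (SMC) implementations. Suppose that the joint negative log-likelihood is $l$-convex and $L$-smooth in the parameter, with $L\ge1$, and that the marginal one satisfies a Polyak–Łojasiewicz inequality with constant $\lambda$. We show that the worst-case linear rate of the exact scheme is $\lambda(1+l)/L^2$, up to an absolute factor. No regularity in the latent variable is needed, and the upper bound extends to a class of Bregman geometries. For both particle algorithms, under boundedness and mixing conditions, the Monte Carlo part of the mean squared error is $O(\gamma_n/N)$. Here $\gamma_n$ is the step size, $N\ge1$ is any number of particles, and the constant does not depend on time. An example attains this order. These results correct and strengthen the existing guarantees for the method.

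## 1 Introduction

A latent variable model (LVM) describes data $y$ through a joint density $p_\theta(x,y)$, in which $x\in\mathcal X$ is unobserved and $\theta\in\mathbb R^d$ is a parameter. Maximum marginal likelihood estimation (MMLE) seeks a maximiser of
$$p_\theta(y)=\int p_\theta(x,y)\,dx,$$
usually together with the corresponding posterior of $x$.

The classical method is expectation-maximisation (EM; Dempster et al., 1977), which is coordinate descent on a free energy (Neal and Hinton, 1998). Gradient flows of this functional lead to Langevin particle methods (Kuntz et al., 2023). Error bounds for these and related methods are given by Akyildiz et al. (2025), Caprio et al. (2025), Zhang and Akyildiz (2026) and Sharrock and Akyildiz (2026), and for EM by Caprio and Johansen (2024). All of these analyses use derivatives in $x$.

Building on Chopin et al. (2024), Crucinio (2025) minimises the free energy by mirror descent and approximates the iterates with SMC samplers (Del Moral et al., 2006). The method needs no derivative in $x$, so it applies to discrete latent variables. Its main guarantee, Corollary 1 of that paper, bounds the root mean squared parameter error by a geometric term plus $D_{2,n}\gamma_nN^{-1/2}$. Both terms need attention.

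* The geometric term comes from Proposition 2 there, which asserts the rate $\min(l,1)$ from convexity and smoothness of $-\log p_\theta(x,y)$ in $\theta$ alone. That statement is false, as we show in Section 4.1.
* The constants $D_{2,n}$ grow at least geometrically in $n$, and the step sizes are not allowed to decrease. The corollary also assumes both strong convexity and a bounded gradient on $\mathbb R^d$, which cannot hold together.

We prove the following.

1. Under a Polyak–Łojasiewicz (PL) inequality for the marginal likelihood, mirror descent converges at rate $\lambda(1+l)/L^2$ (Theorem 1). In the Euclidean case this order is optimal in $l$, $L$ and $\lambda$ jointly, and the PL inequality is necessary when the marginal is smooth (Proposition 1).
2. The SMC error is $O(N^{-1/2})$ uniformly in time, although the targets, weights and kernels all depend on the particles (Proposition 2).
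3. The mean squared parameter error of either particle algorithm is a geometric term plus $C\gamma_n/N$, with $C$ independent of $n$ (Theorem 2 and Corollary 1). With decreasing steps, both algorithms are therefore consistent for every fixed $N$. Without the PL inequality we obtain a rate of convergence to stationarity.

The closest finite-particle result we know is Theorem 1 of Cuin et al. (2025), for a weighted Langevin method. Under a PL inequality it gives a geometric term plus $O(\gamma/N)+O(1/N)$, and it assumes that the accumulated importance weights have second moments bounded uniformly in time. Our bound has no $O(1/N)$ floor, and we derive the stability of the sampler from mixing of the kernels. Cuin et al. (2026) analyse optimisation by SMC with exact expectations. They leave the finite-particle theory open, because the targets depend on earlier particles. For adaptive SMC, Beskos et al. (2016) prove limit theorems at a fixed horizon, and Giraud and Del Moral (2017) give non-asymptotic bounds for adaptive temperatures.

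Section 2 treats the exact scheme and Section 3 the particle algorithms. Section 4 contains examples and Section 5 concludes. Proofs are in the appendices.

### Notation

The space $\mathcal X$ carries a $\sigma$-finite measure $dx$. We assume that $p_\theta(x,y)>0$ and that the set $\Theta^\star$ of maximisers of $p_\theta(y)<\infty$ is non-empty. For $\theta^\star\in\Theta^\star$, put
$$U(\theta,x)=-\log p_\theta(x,y),\qquad \pi_\theta=p_\theta(\cdot|y),\qquad f(\theta)=\log p_{\theta^\star}(y)-\log p_\theta(y)\ge0 .$$
Gradients are always in $\theta$. We write $\mu(\varphi)=\int\varphi\,d\mu$, $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$ and $\|X\|_p=\mathbb E[|X|^p]^{1/p}$. For step sizes $\gamma_k\in(0,1]$, let
$$\Pi_n(\rho)=\prod_{k=1}^n(1-\rho\gamma_k),\qquad \varepsilon_n=\Pi_n(1).$$

## 2 Mirror descent for maximum likelihood

### 2.1 Background on mirror descent

Let $h:\mathbb R^d\to\mathbb R$ be strictly convex and continuously differentiable, with $\nabla h$ a bijection of $\mathbb R^d$. Its Bregman divergence is $B(u|\theta)=h(u)-h(\theta)-\langle\nabla h(\theta),u-\theta\rangle$. We assume that $h$ has a positive symmetry coefficient (Bauschke et al., 2017): for some $\alpha\in(0,1]$,
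$$B(u|\theta)\ge\alpha B(\theta|u)\quad\text{for all }u,\theta .$$
The *Euclidean case* $h=|\cdot|^2/2$ has $\alpha=1$. Another example is $h=|\cdot|^4/4+|\cdot|^2/2$. We measure the size of a mirror step by
$$B^*_\theta(z)=B(\theta|\theta'),\qquad\text{where }\nabla h(\theta')=\nabla h(\theta)-z .$$
In the Euclidean case $B^*_\theta(z)=|z|^2/2$.

The free energy, shifted to have minimum zero, is
$$\mathcal F(\theta,\mu)=f(\theta)+\mathrm{KL}(\mu|\pi_\theta).$$
The mirror descent scheme of Crucinio (2025) is
$$\nabla h(\theta_{n+1})=\nabla h(\theta_n)-\gamma_{n+1}\,\mu_n(\nabla U(\theta_n,\cdot)),\tag{1}$$
$$\mu_{n+1}\propto\mu_n^{1-\gamma_{n+1}}\pi_{\theta_n}^{\gamma_{n+1}} .\tag{2}$$
We put $u_0=\log(\mu_0/\pi_{\theta_0})$ and $H=\|u_0\|_\infty$.

### 2.2 The rate of convergence

Our first assumption is that of Crucinio (2025). The constant $L$ may always be enlarged, so we take $L\ge1$.

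**Assumption 1.** There are $L\ge1$ and $l\in[0,L]$ such that, for all $u,\theta,x$,
$$lB(u|\theta)\le U(u,x)-U(\theta,x)-\langle\nabla U(\theta,x),u-\theta\rangle\le LB(u|\theta).$$

The second concerns only the marginal likelihood. It is a Bregman PL inequality of the type used by Bauschke et al. (2019) and Fatkhullin and He (2024).

**Assumption 2.** There is $\lambda\in(0,L]$ such that $4L^2B^*_\theta\big(\nabla f(\theta)/(2L)\big)\ge\lambda f(\theta)$ for all $\theta$.

In the Euclidean case this is the usual inequality $|\nabla f|^2\ge2\lambda f$. For general $h$ it holds with $\lambda=2L(\lambda_0/2L)^{1/\alpha}$ if $f-\lambda_0h$ is convex for some $\lambda_0>0$ (Appendix A.1). Define
$$\kappa=\frac{L^2}{1+l},\qquad f^+(\theta)=\max_u\{f(u)-2LB(u|\theta)\}.$$
In the Euclidean case $f\le f^+\le2f$.

The restriction on the step size can be made independent of $\lambda$ if
$$f(\theta+z)\ge f(\theta)+\langle\nabla f(\theta),z\rangle-\tfrac L2|z|^2\quad\text{for all }z\in\mathbb R^d.\tag{W}$$
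This holds at every $\theta$ when $f$ is convex or $\nabla f$ is $L$-Lipschitz. We work in either of two regimes.

* **(S1)** Assumption 2 holds and $(4\gamma_nL)^\alpha\le2^{-8-1/\alpha}\lambda/\kappa$ for all $n$.
* **(S2)** $h$ is Euclidean, (W) holds at every iterate, and $\gamma_n\le2^{-16}/\kappa$ for all $n$.

**Theorem 1 (Convergence of mirror descent).** *Let Assumptions 1 and 2 hold, together with (S1) or (S2), and put $\rho=\lambda/(100\kappa)$.*

*(a) If $H<\infty$, then for all $n\ge0$,*
$$\mathcal F(\theta_n,\mu_n)\le40\cdot2^{1/\alpha}\,\kappa\,\big(f^+(\theta_0)+H\big)\,\Pi_n(\rho).$$

*(b) Suppose instead that $\sum_n\gamma_n=\infty$, that $\mathcal F(\theta_0,\mu_0)<\infty$, and that $\sup_\theta\mathrm{KL}(\pi_\theta|\mu_0)/(1+f(\theta))<\infty$. Then $\mathcal F(\theta_n,\mu_n)=O(\Pi_n(\rho))$.*

Part (b) covers Gaussian models with strongly convex $f$ and any non-degenerate Gaussian $\mu_0$.

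The proof is in Appendix A. Under our assumptions $\mathcal F$ need be neither jointly convex nor jointly relatively smooth, so the standard analysis of mirror descent does not apply. We instead view $\mu_n$ as the minimiser of an average of past free energies, as in dual averaging (Nesterov, 2009). Our Lyapunov function combines this minimum value, the spread of the past parameters, and $f^+$. The function $f^+$ is a Bregman form of the sup-convolution of Lasry and Lions (1986). Lower envelopes are used as Lyapunov functions by Davis and Drusvyatskiy (2019) and Zhang and He (2018).

**Proposition 1 (Optimality).** *Let $h$ be Euclidean.*

*(a) Let $L\ge1$, $0\le l\le L$, $0<\lambda\le L/4$ and $\gamma_n\equiv\gamma\le1/(2L)$. There is a model with $d\le2$ and convex quadratic $f$ which satisfies Assumptions 1 and 2 and has the following property. If, for some $C<\infty$ and $\rho'\le1/\gamma$,*
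$$f(\theta_n)\le C\,(f(\theta_0)+H)\,(1-\rho'\gamma)^n$$
*for all $n$ and all $(\theta_0,\mu_0)$ with $H<\infty$, then $\rho'\le800\lambda/\kappa$.*

*(b) Let Assumption 1 hold, and let (W) hold at every $\theta$. Suppose that, for some fixed step sizes and some $n$, every run with $\mu_0=\pi_{\theta_0}$ satisfies $f(\theta_n)\le f(\theta_0)/2$. Then Assumption 2 holds for some $\lambda$.*

The proof is in Appendix B. A one-dimensional Gaussian model gives the rate $\lambda/L$. The further loss when $l\ll L$ comes from the memory in (2). While the parameter moves, averaging penalises the latent states at which $U(\cdot,x)$ is strongly curved. The measure $\mu_n$ can then stay on flatter states whose gradients are almost orthogonal to $\nabla f$.

## 3 Sequential Monte Carlo approximations

From now on $h$ is Euclidean, as in the particle bounds of Crucinio (2025).

### 3.1 Two SMC algorithms for MMLE

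A parameter path determines a sequence of targets. The algorithm MD-LVM uses the targets (2). The cheaper algorithm SMCs-LVM, which is the one used in the numerical comparisons of Crucinio (2025), uses
$$\mu_n\propto\mu_0^{\varepsilon_n}\,\pi_{\theta_{n-1}}^{1-\varepsilon_n}.\tag{3}$$
In both cases the weight $w_n=\mu_n/\mu_{n-1}$ depends on $\theta_{0:n-1}$, and $M_n$ is a $\mu_{n-1}$-invariant Markov kernel depending on $\theta_{0:n-2}$.

Set $\theta_0^N=\theta_0$. Draw $X_0^1,\dots,X_0^N$ independently from $\mu_0$, and let $\hat\eta_0$ be their empirical measure. For $n\ge1$:

1. Set $\theta_n^N=\theta_{n-1}^N-\gamma_n\hat\eta_{n-1}(\nabla U(\theta^N_{n-1},\cdot))$.
2. If $n>1$, resample $N$ points independently from $\hat\eta_{n-1}$.
3. Move the points independently with $M_n$, obtaining $X_n^1,\dots,X_n^N$.
4. Set $\hat\eta_n=\sum_iW_n^i\delta_{X_n^i}$, with normalised weights $W_n^i\propto w_n(X_n^i)$.

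The kernels and weights are computed along the random path $(\theta_k^N)$. We write $\mu_n^N$ for the target along that path.

### 3.2 Convergence properties

We allow constant or decreasing steps satisfying
$$0\le1/\gamma_{n+1}-1/\gamma_n\le1 .\tag{4}$$

**Assumption 3.** $H<\infty$. There are a convex set $\Theta\ni\theta_0$ and $\Gamma\in(0,\infty)$ such that $|\nabla U(\theta,x)|\le\Gamma$ and $\theta-\gamma_1\nabla U(\theta,x)\in\Theta$ for all $\theta\in\Theta$ and $x\in\mathcal X$.

A globally bounded gradient corresponds to $\Theta=\mathbb R^d$. Assumption 3 is also compatible with $l>0$. In that case $\theta\mapsto\theta-\gamma_1\nabla U(\theta,x)$ is a $(1-\gamma_1l)$-contraction for $\gamma_1\le1/L$. So if $\sup_x|\nabla U(\theta_0,x)|/l$ is finite, we may take for $\Theta$ the closed ball of that radius about $\theta_0$.

Call a path $(t_n)$ *admissible* if $t_0=\theta_0$, $t_n\in\Theta$ and $|t_n-t_{n-1}|\le\Gamma\gamma_n$. The path $(\theta_n^N)$ is always admissible. Put $\omega=3\Gamma^2+2H$.

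**Assumption 4.** There are $\varrho<\infty$, an integer $m\ge1$ and $\beta\in(0,1)$ such that the following hold on admissible paths.

(i) $\|M_n[t]\varphi-M_n[t']\varphi\|_\infty\le\varrho\|\varphi\|_\infty\sum_{j\le n-2}|t_j-t_j'|$.

(ii) One of the following holds for all products $\bar M=M_{k+1}\cdots M_{k+m}$ and all $x,x'$:

* (a) $\bar M(x,\cdot)\ge(1-\beta)\bar M(x',\cdot)$;
* (b) $\sup_A|\bar M(x,A)-\bar M(x',A)|\le\beta$, and $\gamma_1\le\log(1/\beta)/(2m\omega)$.

Part (i) is Assumption 2 of Crucinio (2025). Part (ii) is a standard mixing condition. Section 4.1 shows that it cannot simply be dropped.

Below, $C$ depends only on $d$ and the constants in the assumptions, and $C_p$ also depends on $p$. Neither depends on $n$, $N$ or the step sizes.

**Proposition 2.** *Under (4) and Assumptions 1, 3 and 4, both algorithms satisfy, for every $p\ge1$, $N\ge1$ and bounded measurable $\varphi$,*
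$$\sup_{n\ge0}\big\|\hat\eta_n(\varphi)-\mu_n^N(\varphi)\big\|_p\le C_p\|\varphi\|_\infty N^{-1/2}.$$

The proof uses no stability of the parameter iterates, so the result applies to multimodal likelihoods.

**Theorem 2 (Global error).** *Let (4) and Assumptions 1, 3 and 4 hold.*

* *For MD-LVM, assume (S1) or (S2). Put $\rho=\lambda/(100\kappa)$ and $R_0=\kappa(f(\theta_0)+H)$.*
* *For SMCs-LVM, enlarge $L$ so that $L\ge\Gamma^2$, and assume $\gamma_1\le1/(12L)$. Put $\rho=\min(\lambda,1)/3$ and $R_0=f(\theta_0)+L(L+H)^2$.*

*There is an absolute constant $c_0$ such that the following hold for all $n,N\ge1$.*

*(a) If Assumption 2 holds and $1/\gamma_{k+1}-1/\gamma_k\le\rho/2$ for all $k$, then*
$$\mathbb E\,\mathcal F(\theta_n^N,\mu_n^N)\le c_0R_0\,\Pi_n(\rho)+C\frac{\gamma_n}N .$$

*(b) Without Assumption 2, and in regime (S2) for MD-LVM,*
$$\sum_{k=1}^n\gamma_k\,\mathbb E|\nabla f(\theta_{k-1}^N)|^2\le c_0R_0+\frac CN\sum_{k=1}^n\gamma_k^2 .$$

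Condition (W) holds automatically on $\Theta$ once $L\ge\Gamma^2$. Indeed, convexity of $U(\cdot,x)$ and Hoeffding's lemma give
$$f(\theta+z)-f(\theta)\ge-\log\pi_\theta\big(e^{-\langle\nabla U(\theta,\cdot),z\rangle}\big)\ge\langle\nabla f(\theta),z\rangle-\Gamma^2|z|^2/2 .$$

**Corollary 1.** *Under the conditions of Theorem 2(a),*
$$\mathbb E\big[\operatorname{dist}(\theta_n^N,\Theta^\star)^2\big]\le\frac{4c_0R_0}\lambda\,\Pi_n(\rho)+C\frac{\gamma_n}N,$$
$$\mathbb E\big[|\hat\eta_n(\varphi)-\pi_{\theta_n^N}(\varphi)|^2\big]\le\|\varphi\|_\infty^2\Big(4c_0R_0\,\Pi_n(\rho)+\frac CN\Big).$$
*For $\gamma_n=\gamma_1/(1+\rho\gamma_1(n-1)/2)$, the first bound is $O\big(n^{-2}+(nN)^{-1}\big)$.*

The proofs are in Appendix C. For MD-LVM the exponent $\rho$ is that of the exact scheme. Under Assumption 4(ii)(a) the permitted step sizes do not depend on the kernels either, and the mixing constants enter only through $C$.

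## 4 Examples

### 4.1 A two-component mixture

Take $x\in\{-1,1\}$ and $p_\theta(x,y)=\frac12\mathcal N(y;x\theta,1)$. Up to constants,
$$U(\theta,x)=\tfrac12(\theta-xy)^2,\qquad f(\theta)=\tfrac12\theta^2-\log\cosh(y\theta).$$
Assumption 1 holds with $l=L=1$. We start from $\theta_0=0$ and the uniform $\mu_0=\pi_0$. This is a fixed point of (1)–(2) for all step sizes.

**Assumption 1 does not suffice.** For $y=2$ we have $f''(0)=-3$, so this fixed point is not optimal. This contradicts Proposition 2 of Crucinio (2025). The proof there applies the three-point inequality to $\nabla U(\theta_n,x)$ for each $x$, whereas $\theta_{n+1}$ solves only the problem averaged over $\mu_n$.

**The order $\gamma/N$ is attained.** For $y=1/2$, Assumptions 2 and 3 hold with $\lambda=3/4$ and $\Theta=[-1/2,1/2]$. The kernels $M_n(x,\cdot)=\mu_{n-1}$ satisfy Assumption 4. Appendix D shows that MD-LVM with any constant step $\gamma\le1$ and any $N$ has
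$$\limsup_{n\to\infty}\mathbb E[(\theta_n^N)^2]\ge\frac{\gamma}{35N}.\tag{5}$$
Since $\theta^\star=0$, a root mean squared error of order $\gamma N^{-1/2}$ cannot hold uniformly in time.

**Mixing is needed.** For $y=1/2$, identity kernels satisfy every assumption except 4(ii). Each resampling makes all particles equal with probability at least $2^{-N}$, and they then remain equal. With a constant step, $\theta_n^N$ therefore converges almost surely to $\pm1/2$, for every $N$.

### 4.2 Finite latent spaces

Let $\mathcal X$ be finite and $\mu_0>0$, and let $\Theta$ be a compact invariant set as in Assumption 3. Such a set always exists if $l>0$ and $\gamma_1\le1/L$. Use Metropolis kernels with a fixed lazy, symmetric and irreducible proposal.

The logarithms of the targets are bounded and Lipschitz in the path, uniformly in $n$. Since $s\mapsto\min(1,e^s)$ is Lipschitz, Assumption 4(i) holds. All entries of a product of $|\mathcal X|$ kernels are bounded away from zero, so Assumption 4(ii)(a) holds.

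This includes Gaussian location mixtures with known weights and any number of components, where $U(\theta,x)$ is $\frac12\sum_{i=1}^{d_y}(y_i-\theta_{x_i})^2$ plus a function of $x$. Here $l=0$ and $L\ge d_y$. We may take $\Theta=I^d$, for a compact interval $I$ containing the data and the coordinates of $\theta_0$. Choose the constant step $\sqrt{N/n}$, truncated at the largest permitted value. Theorem 2(b) then gives, for both algorithms,
$$\frac1n\sum_{k<n}\mathbb E|\nabla f(\theta_k^N)|^2=O\big(n^{-1}+(nN)^{-1/2}\big).$$

## 5 Conclusions

The worst-case linear rate of mirror descent for MMLE has order $\lambda(1+l)/L^2$. The two particle implementations add a mean squared error of order $\gamma_n/N$, uniformly in time.

There are some limitations. Theorem 1 excludes entropic and barrier choices of $h$, whose symmetry coefficient vanishes. Section 3 needs a two-sided bound on $\mu_0/\pi_{\theta_0}$ and a gradient bounded in $x$, so Gaussian latent variables are covered only for the exact scheme. We have not optimised the numerical constants or the range of step sizes, and $C$ may be exponential in $m\omega$.

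## A Convergence of mirror descent

### A.1 Preliminaries

**Bregman identities.** If $\nabla h(\theta')=\nabla h(\theta)-z$, the three-point identity reads
$$B(u|\theta')=B(u|\theta)+\langle z,u-\theta\rangle+B_\theta^*(z).\tag{6}$$
Hence $B^*_\theta(z)=\max_u\{\langle z,\theta-u\rangle-B(u|\theta)\}$. Let $\phi(s)=B_\theta^*(sz)$, with maximiser $\theta_s$. Then
$$s\phi'(s)=\langle sz,\theta-\theta_s\rangle=B(\theta|\theta_s)+B(\theta_s|\theta)$$
lies between $(1+\alpha)\phi(s)$ and $(1+1/\alpha)\phi(s)$. Integration gives
$$s^{1+1/\alpha}B_\theta^*(z)\le B_\theta^*(sz)\le s^{1+\alpha}B^*_\theta(z),\qquad0\le s\le1.\tag{7}$$
If $f-\lambda_0h$ is convex, then $f(\theta)\le\lambda_0B^*_\theta(\nabla f(\theta)/\lambda_0)$. The left inequality in (7) then gives the value of $\lambda$ stated after Assumption 2.

**The free energy.** By Assumption 1, $f(\theta+z)-f(\theta)$ lies between $-\log\pi_\theta(e^{-\langle\nabla U(\theta,\cdot),z\rangle})$ and the same quantity plus $LB(\theta+z|\theta)$. So $\nabla U(\theta,\cdot)$ has all exponential moments under $\pi_\theta$, and $f$ is differentiable with $\nabla f(\theta)=\pi_\theta(\nabla U(\theta,\cdot))$.

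If $\mathcal F(\theta,\nu)<\infty$, the entropy inequality shows that $g=\nu(\nabla U(\theta,\cdot))$ exists. Integrating Assumption 1 gives
$$lB(u|\theta)\le\mathcal F(u,\nu)-\mathcal F(\theta,\nu)-\langle g,u-\theta\rangle\le LB(u|\theta).\tag{8}$$
Since $\mathcal F(u,\nu)\ge f(u)\ge0$, optimising over $u$ gives
$$LB_\theta^*(g/L)\le\mathcal F(\theta,\nu).\tag{9}$$

**The envelope.** The function $h$ is superlinear because $\nabla h$ is onto. By (8) with $\nu=\pi_\theta$, the maximum defining $f^+(\theta)$ is therefore attained, at a point $\theta^+$. It satisfies $\nabla h(\theta)=\nabla h(\theta^+)-\nabla f(\theta^+)/(2L)$. Applying (8) and (6) at $\theta^+$ gives
$$f(u)\le\mathcal F(u,\pi_{\theta^+})\le f^+(\theta)+2LB(u|\theta)-LB(u|\theta^+).\tag{10}$$
In particular $\theta^+$ is unique. Assumption 2, applied at $\theta^+$, gives
$$f^+(\theta)\le f(\theta^+)\le4L^2B(\theta^+|\theta)/\lambda.\tag{11}$$

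In the Euclidean case, (8) and (9) give $f^+\le f+|\nabla f|^2/(2L)\le2f$. Moreover, $f^+(\theta)+L|\theta|^2$ is the conjugate of the $L$-strongly convex function $L|\cdot|^2-f$, evaluated at $2L\theta$. It is thus convex with $4L$-Lipschitz gradient. It follows that $\nabla f^+(\theta)=2L(\theta^+-\theta)=\nabla f(\theta^+)$, and that $\nabla f^+$ is $2L$-Lipschitz.

### A.2 A Lyapunov function

In this subsection $(\theta_n)$ is an *arbitrary* sequence, $\mu_n$ is given by (2), and $H<\infty$. Define probability measures $\Lambda_n$ on $\mathbb R^d$ and functionals $J_n$ by
$$\Lambda_0=\delta_{\theta_0},\qquad\Lambda_{n+1}=(1-\gamma_{n+1})\Lambda_n+\gamma_{n+1}\delta_{\theta_n},$$
$$J_0(\nu)=f(\theta_0)+\mathrm{KL}(\nu|\mu_0),\qquad J_{n+1}=(1-\gamma_{n+1})J_n+\gamma_{n+1}\mathcal F(\theta_n,\cdot).$$
Induction and (2) show that, for some constant $G_n\in[0,\infty)$,
$$J_n(\nu)=\int\mathcal F(t,\nu)\Lambda_n(dt)-\varepsilon_n\nu(u_0)=G_n+\mathrm{KL}(\nu|\mu_n).$$
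In particular $F_n:=\mathcal F(\theta_n,\mu_n)$ is finite, by (8). Put
$$g_n=\mu_n(\nabla U(\theta_n,\cdot)),\qquad v_n=\int(\theta_n-t)\Lambda_n(dt),\qquad\sigma_n=\int B(t|\theta_n)\Lambda_n(dt),$$
$$b_n=B(\theta_n^+|\theta_n),\qquad D_n=b_n+\sigma_n,\qquad\iota_n=H\varepsilon_n .$$

Bounding $G_n=J_n(\mu_n)$ from below by (8), and $G_n\le J_n(\pi_{\theta_n^+})$ from above by (10), we obtain
$$F_n\le G_n+\langle g_n,v_n\rangle-l\sigma_n+\iota_n,\qquad G_n\le f^+(\theta_n)+2L\sigma_n+\iota_n .\tag{12}$$
The variational formula for $B^*$ gives
$$\langle z,v_n\rangle\le\sigma_n+B^*_{\theta_n}(z)\quad\text{for all }z.\tag{13}$$

Let $a=(1+l)/(4L)\le1/2$ and $c_\alpha=2^{2+1/\alpha}\ge8$, and note that $\kappa\ge L/2$. Define
$$\Phi_n(\theta)=G_n+\frac{f^+(\theta)}{8\kappa}+(1+a)\int B(t|\theta)\Lambda_n(dt).$$
In the next two proofs we drop the index $n$, and write $f,\nabla f,f^+$ for their values at $\theta=\theta_n$.

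**Lemma 1.** *Let Assumption 1 hold.*

*(a) $F_n\le2c_\alpha\kappa\,(\Phi_n(\theta_n)+\iota_n)$.*

*(b) Under Assumption 2, $F_n\le c_\alpha(L^2D_n/\lambda+\iota_n)$ and $\Phi_n(\theta_n)\le5L^2D_n/\lambda+\iota_n$.*

*(c) If $h$ is Euclidean and (W) holds at $\theta_n$, then*
$$L^2b_n/2\le|\nabla f(\theta_n)|^2\le72L^2b_n,\qquad|g_n|^2\le432L^2D_n+32L\iota_n .$$

*Proof.* Use (13) with $z=2^{-1/\alpha}g/L$, followed by (7) and (9). This gives $\langle g,v\rangle\le2^{1/\alpha}L\sigma+F/2$. Hence (12) yields
$$F\le2f^++c_\alpha L\sigma+4\iota,$$
which implies (a). By (12) we also have $\Phi(\theta)\le\frac54f^++\frac72L\sigma+\iota$. These two bounds, with (11) and $\lambda\le L$, give (b).

For (c), put $s=\theta^+-\theta$. Then $|s|^2=2b$ and $|v|^2\le2\sigma$. By (W) and (8),
$$|\nabla f|^2/(6L)\le f^+-f\le|\nabla f||s|-L|s|^2/2 .$$
So $L|s|/2\le|\nabla f|\le6L|s|$, which is the first claim. It also follows that $f^+-f\le12Lb$ and $\langle\nabla f,v\rangle\le6LD$.

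Let $K=F-f$. By (W) and (8), $\langle\nabla f-g,z\rangle-L|z|^2\le K$ for all $z$. Thus $|g-\nabla f|^2\le4LK$, and so $\langle g-\nabla f,v\rangle\le K/2+4L\sigma$. Now (12) gives
$$K\le12Lb+2L\sigma+6LD+K/2+4L\sigma+2\iota .$$
Hence $K\le36LD+4\iota$, and we conclude from $|g|^2\le2|\nabla f|^2+8LK$. ∎

**Lemma 2.** *Let Assumption 1 hold, together with (S1) or (S2). Put $\gamma=\gamma_{n+1}$ and $\nabla h(\theta')=\nabla h(\theta_n)-\gamma g_n$. Then*
$$\Phi_{n+1}(\theta')\le\Phi_n(\theta_n)-\frac{1+l}{16}\gamma D_n+3\gamma\iota_n .$$

*Proof.* We bound the three terms of $\Phi_{n+1}(\theta')$ in turn. First, $G_{n+1}\le J_{n+1}(\mu_n)=G+\gamma(F-G)$. By (12),
$$G_{n+1}\le G+\gamma\big(\langle g,v\rangle-l\sigma+\iota\big).\tag{14}$$

Next put $e=B^*_\theta(4\gamma g)$. By (6), then (7) and (13) with $z=4\gamma g$,
$$\begin{aligned}\int B(t|\theta')\Lambda_{n+1}(dt)&\le(1-\gamma)\big(\sigma-\gamma\langle g,v\rangle\big)+B^*_\theta(\gamma g)\\&\le\big(1-\tfrac34\gamma\big)\sigma-\gamma\langle g,v\rangle+e/2 .\end{aligned}\tag{15}$$

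For the envelope put $\tau=2\gamma L$. In both regimes $\tau^\alpha\le1/2$. Take $1-\tau$ times (10), and add $\tau$ times the inequality $f(u)\le F+\langle g,u-\theta\rangle+LB(u|\theta)$ from (8). By (6), $2LB(u|\theta')\ge2LB(u|\theta)+\tau\langle g,u-\theta\rangle$. Subtracting,
$$f(u)-2LB(u|\theta')\le(1-\tau)f^++\tau F-L\big[\tau B(u|\theta)+(1-\tau)B(u|\theta^+)\big].$$
Let $z=\nabla f(\theta^+)/(2L)$, so that $B^*_{\theta^+}(z)=b$. By (6) and (7), the bracket equals
$$B(u|\theta^+)+\tau\langle z,u-\theta^+\rangle+\tau b\ \ge\ \tau b-B^*_{\theta^+}(\tau z)\ \ge\ \tau b/2 .$$
Maximise over $u$, and use (12) and $\tau/(8\kappa)=a\gamma$:
$$\frac{f^+(\theta')-f^+}{8\kappa}\le a\gamma\big(\langle g,v\rangle+2L\sigma+2\iota-Lb/2\big).\tag{16}$$

Add (14), (16) and $1+a$ times (15). The terms in $\langle g,v\rangle$ cancel. Since $aL=(1+l)/4$, we obtain
$$\Phi_{n+1}(\theta')\le\Phi_n(\theta)-\frac{1+l}8\gamma D+2\gamma\iota+e .$$

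It remains to bound $e$. Under (S1), we use (7), (9) and Lemma 1(b):
$$e\le4\gamma(4\gamma L)^\alpha F\le\frac{\gamma\lambda}{16\kappa}\Big(\frac{L^2D}\lambda+\iota\Big).$$
Under (S2), Lemma 1(c) gives
$$e=8\gamma^2|g|^2\le3456\gamma^2L^2D+256\gamma^2L\iota .$$
In both cases $e\le\frac{1+l}{16}\gamma D+\gamma\iota$. ∎

### A.3 Proof of Theorem 1

**(a)** Define
$$\Psi_n=\Phi_n(\theta_n)+5\iota_n,\qquad\mathcal E_n=\frac{1+l}{16}D_n+2\iota_n.\tag{17}$$
For the iterates (1) we have $\theta'=\theta_{n+1}$. Since $\iota_{n+1}=(1-\gamma_{n+1})\iota_n$, Lemma 2 gives $\Psi_{n+1}\le\Psi_n-\gamma_{n+1}\mathcal E_n$. Lemma 1(b) gives
$$\mathcal E_n\ge\frac\lambda{80\kappa}\Psi_n=\tfrac54\rho\Psi_n .\tag{18}$$
Hence $\Psi_n\le\Psi_0\Pi_n(\rho)$. As $G_0=f(\theta_0)$, we have $\Psi_0\le5(f^+(\theta_0)+H)$. Lemma 1(a) finishes the proof.

**(b)** Start the recursions of Appendix A.2 from $\Lambda_0=0$ and $J_0=\mathrm{KL}(\cdot|\mu_0)$ instead. Then $\Lambda_n$ has mass $1-\varepsilon_n$, and
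$$J_n(\nu)=\int\mathcal F(t,\nu)\Lambda_n(dt)+\varepsilon_n\mathrm{KL}(\nu|\mu_0)=G_n+\mathrm{KL}(\nu|\mu_n).$$
The same argument as before gives (12), now with
$$\iota_n=\varepsilon_n\big(F_n+\mathrm{KL}(\pi_{\theta_n^+}|\mu_0)\big).$$
The proofs of Lemmas 1 and 2 use $\iota_n$ only through (12), and need only that $\Lambda_n$ has mass at most one. So both lemmas remain valid.

Since $\varepsilon_n\to0$, the growth condition, (11) and Lemma 1(b) give $\iota_n\le C\varepsilon_n(1+D_n)$ for large $n$. Lemmas 2 and 1(b) then give, for large $n$ and $\gamma=\gamma_{n+1}$,
$$\begin{aligned}\Phi_{n+1}(\theta_{n+1})&\le(1-\rho\gamma)\Phi_n(\theta_n)-\tfrac{1+l}{80}\gamma D_n+4\gamma\iota_n\\&\le(1-\rho\gamma)\Phi_n(\theta_n)+4C\gamma\varepsilon_n .\end{aligned}$$
As $\rho\le1/2$, it follows that $\Phi_n(\theta_n)+8C\varepsilon_n=O(\Pi_n(\rho))$.

Finally, (9) and (7) give $f(\theta_n^+)\ge2^{1+\alpha}Lb_n$. Hence $f^+(\theta_n)\ge(2^{1+\alpha}-2)Lb_n$, and so $D_n=O(\Phi_n(\theta_n))$. Therefore $\iota_n=O(\varepsilon_n)$, and Lemma 1(a) gives the result. ∎

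## B Proof of Proposition 1

### B.1 The rate

**A Gaussian model.** Take $U(\theta,x)=\frac\lambda2\theta^2+\frac{L-\lambda}2(x-\theta)^2$ on $\mathbb R\times\mathbb R$, so that $f=\lambda\theta^2/2$. Start from $\theta_0=1$ and $\mu_0=\pi_{\theta_0}$. Then $\mu_n=\pi_{\bar\theta_n}$, where $\bar\theta_n$ is the mean of $\Lambda_n$. Each step multiplies $(\theta_n,\bar\theta_n)$ by
$$I-\gamma\begin{pmatrix}L&\lambda-L\\-1&1\end{pmatrix}.$$
The displayed matrix has trace $L+1$ and determinant $\lambda$. Its eigenvalues are distinct and lie in $(0,1/\gamma)$, and the smaller one satisfies $r\le2\lambda/L$. The vector $(1,1)$ is not an eigenvector, and no eigenvector has zero first coordinate. So $f(\theta_n)/(1-\gamma r)^{2n}$ has a positive limit, which forces $\rho'\le2r\le4\lambda/L\le1$.

This proves (a) if $L<60(1+l)$ or $400\lambda/\kappa>1/2$.

**The remaining case.** Put
$$k=1+l,\qquad m=L/4\ge15k,\qquad r=400\lambda/\kappa=25\lambda k/m^2\le1/2,$$
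$$k'=1+\frac k{1-r}\le3k,\qquad\delta^2=\frac{rk'}\lambda\Big(1+\frac\lambda{m-r}\Big)\le\frac{225k^2}{m^2}\le1 .$$
Write $\theta=(p,q)$ and $z=p+\delta q$. Let $\mathcal X$ be the disjoint union of $\mathcal X_1=\mathbb R$ and $\mathcal X_2=\mathbb R^2$, and set
$$\pi_\theta(x)=\begin{cases}\frac14e^{-mp^2/2}\,\mathcal N(x;q,1/k),&x\in\mathcal X_1,\\[2pt]\big(1-\frac{\sqrt2}4e^{-mx_1^2}\big)\,\mathcal N\big(x;\theta,I/(2m)\big),&x\in\mathcal X_2.\end{cases}$$
This is a probability density, because $\int e^{-ms^2}\mathcal N(s;p,1/(2m))\,ds=e^{-mp^2/2}/\sqrt2$.

Let $U(\theta,x)=\lambda z^2/2-\log\pi_\theta(x)$. Then $f=\lambda z^2/2$ satisfies Assumption 2. The eigenvalues of $\nabla^2U$ lie in $[k,2m+2\lambda]\subseteq[l,L]$, so Assumption 1 holds.

*Step 1: the dynamics on $\mathcal X_1$.* Define $(p_n,q_n,\bar q_n)=(I-\gamma A)^n(1,0,0)$, where
$$A(p,q,\bar q)=\big(\lambda z+mp,\ \ \lambda\delta z+k(q-\bar q),\ \ \bar q-q\big).$$
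The map $A$ is self-adjoint for the inner product with weights $(1,1,k)$, and its quadratic form is $\lambda z^2+mp^2+k(q-\bar q)^2$. Without the first term its eigenvalues would be $0$, $m$ and $k+1$. So its two largest eigenvalues lie in $[2,L]$. Substitution shows that the remaining eigenvalue is $r$, with eigenvector
$$p_*=-\frac\lambda{m-r},\qquad q_*=\frac{\lambda\delta}{rk'},\qquad\bar q_*=\frac{q_*}{1-r},\qquad p_*+\delta q_*=1 .$$
Since $p_*\neq0$, the vector $(p_n,q_n,\bar q_n)/(1-\gamma r)^n$ converges to a non-zero multiple of this eigenvector. Also,
$$(1-\gamma)(q_*-\bar q_*)^2\ge\frac{\lambda^2\delta^2}{2k'^2}\ge\frac{\lambda r}{2k'}\ge\frac{25\lambda^2}{6m^2}>\frac{4\lambda^2}{m^2}\ge p_*^2 .\tag{19}$$

Let $\Lambda_n^\circ$ be the measure $\Lambda_n$ built from the path $(p_n,q_n)$. The mean of $q$ under it is $\bar q_n$. For $c>0$ put
$$Y_n=\operatorname{Var}_{\Lambda^\circ_n}(q)-\Lambda_n^\circ(p^2)+c\,\varepsilon_n .$$
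Then $Y_{n+1}=(1-\gamma)Y_n+\gamma[(1-\gamma)(q_n-\bar q_n)^2-p_n^2]$. By (19) the bracket is positive for all large $n$. We can therefore fix $c$ so large that $Y_n>0$ for every $n$.

*Step 2: mirror descent follows these dynamics.* Run (1)–(2) from $\theta_0=(R,0)$ and
$$\mu_0\propto\pi_{\theta_0}\exp\big(-\tfrac12mcR^2\,\mathbf 1_{\mathcal X_2}\big).$$
Then $f(\theta_0)+H\le(\lambda+mc)R^2/2$. We claim that $\theta_n/R\to(p_n,q_n)$ as $R\to\infty$, for each fixed $n$.

Suppose that this holds up to time $n$. We have $\mu_n\propto\exp\big(\int\log\pi_t\,\Lambda_n(dt)+\varepsilon_nu_0\big)$. Integrating over each part of $\mathcal X$ and using $k\le m$,
$$\frac{\mu_n(\mathcal X_2)}{\mu_n(\mathcal X_1)}\le4\exp\Big(-\frac m2\big[\operatorname{Var}_{\Lambda_n}(q)-\Lambda_n(p^2)+cR^2\varepsilon_n\big]\Big).$$
The bracket is $R^2(Y_n+o(1))$, so the ratio tends to zero.

Conditionally on $\mathcal X_2$, the density of $\mu_n$ is at most $2\mathcal N(\cdot\,;\bar\theta_n,I/(2m))$. So $\mathcal X_2$ contributes $o(R)$ to $g_n$. Conditionally on $\mathcal X_1$, the law $\mu_n$ is Gaussian with mean $\Lambda_n(q)$. Hence $g_n/R$ converges to the first two coordinates of $A(p_n,q_n,\bar q_n)$, which proves the claim at time $n+1$.

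Divide the assumed bound by $R^2$ and let $R\to\infty$. This gives $(p_n+\delta q_n)^2=O((1-\rho'\gamma)^n)$. By Step 1, $1-\rho'\gamma\ge(1-\gamma r)^2$, and so $\rho'\le2r=800\lambda/\kappa$. ∎

### B.2 Necessity of the PL inequality

By (8) and (W), $\nabla f$ is $L$-Lipschitz. Let $S_j=\max_{i\le j}|\theta_i-\theta_0|$. Here $\iota_j=0$ and $\sigma_j\le2S_j^2$, so Lemma 1(c) gives $|g_j|\le C(|\nabla f(\theta_0)|+S_j)$. By induction $S_n\le C'|\nabla f(\theta_0)|$, with $C'$ independent of $\theta_0$. Then (W) gives
$$f(\theta_0)/2\le f(\theta_0)-f(\theta_n)\le(C'+LC'^2/2)\,|\nabla f(\theta_0)|^2 .\qquad∎$$

## C Proofs for Section 3

We set $\gamma_{-1}=\gamma_0=\gamma_1$, $w_0=1$, $\mu_{-1}=\mu_0$ and $t_{-1}=t_0$. Let $\mathcal G_n$ be the $\sigma$-field generated by the particles up to time $n$, with $\mathcal G_{-1}$ trivial. Then $\theta_n^N$ is $\mathcal G_{n-1}$-measurable.

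### C.1 Stability along admissible paths

**Lemma 3.** *For both algorithms and all admissible paths $t,t'$,*
$$\operatorname{osc}\log w_n\le\omega\gamma_{n-1},\qquad\|w_n[t]-w_n[t']\|_\infty\le C\max_{j<n}|t_j-t_j'| .$$

*Proof.* The identities below hold up to terms constant in $x$. For (2),
$$\log w_{n+1}=\gamma_{n+1}\Big[\int\big(U(s,\cdot)-U(t_n,\cdot)\big)\Lambda_n(ds)-\varepsilon_nu_0\Big].$$
The numbers $a_n=\int|s-t_n|\Lambda_n(ds)$ satisfy $a_0=0$ and $a_{n+1}\le(1-\gamma_{n+1})a_n+\Gamma\gamma_{n+1}$. Hence $a_n\le\Gamma$. For (3),
$$-\log w_{n+1}=(1-\varepsilon_n)\big(U(t_n,\cdot)-U(t_{n-1},\cdot)\big)+\gamma_{n+1}\varepsilon_n\big(U(t_n,\cdot)-U(t_0,\cdot)+u_0\big).$$
With $T_n=\sum_{j=1}^n\gamma_j$, we have $\varepsilon_n|t_n-t_0|\le\Gamma T_ne^{-T_n}\le\Gamma/2$. Since $U(\cdot,x)$ is $\Gamma$-Lipschitz on $\Theta$, the first claim follows in both cases.

Each normalised $\log\mu_n(x)$ is $2\Gamma$-Lipschitz in the path, for the maximum norm. Also $w_n\le e^\omega$, because $\mu_{n-1}(w_n)=1$. This gives the second claim. ∎

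Viewing the weights as multiplication operators, define
$$Q_{k,n}=w_kM_{k+1}w_{k+1}\cdots M_nw_n,\qquad V_{k,n}=Q_{k,n}1,\qquad\bar Q_{k,n}\varphi=Q_{k,n}\varphi/V_{k,n}.$$
Invariance of the kernels gives $\mu_{k-1}Q_{k,n}=\mu_n$. The next lemma is the usual Feynman–Kac stability argument (Del Moral and Guionnet, 2001; Del Moral, 2004, Chapter 4).

**Lemma 4.** *There are $C$ and $\delta\in(0,1)$ such that, on every admissible path,*
$$C^{-1}\le V_{k,n}\le C,\qquad\operatorname{osc}(\bar Q_{k,n}\varphi)\le C\delta^{n-k}\operatorname{osc}\varphi .$$

*Proof.* Let $A=e^{m\omega\gamma_1}\le e^{m\omega}$ and $q_k=\sup V_{k,n}/\inf V_{k,n}$. If $n-k<m$, then $q_k\le A$ by Lemma 3. Otherwise $Q_{k,n}=RQ_{k+m,n}$, where $R=w_kM_{k+1}\cdots w_{k+m-1}M_{k+m}$. By Lemma 3, $c\bar M\le R\le cA\bar M$ for some $c>0$.

In case (a) of Assumption 4(ii), this gives $q_k\le A/(1-\beta)$. In case (b) it gives $q_k\le A(1+\beta q_{k+m})$, with $A\beta\le\sqrt\beta$. In both cases $q_k\le q:=e^{m\omega}/(1-\sqrt\beta)$. As $\mu_{k-1}(V_{k,n})=1$, the first claim follows.

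Next, $\bar Q_{k,n}=\tilde R\,\bar Q_{k+m,n}$ for the Markov kernel
$$\tilde R(x,dx')=\frac{R(x,dx')V_{k+m,n}(x')}{V_{k,n}(x)}\ge\frac{\bar M(x,dx')}{Aq}.$$
Any two rows of $\bar M$ share mass at least $1-\beta$. So $\tilde R$ contracts oscillations by the factor $1-(1-\beta)/(e^{m\omega}q)$. Iterating gives the second claim. ∎

### C.2 Decomposition of the particle error

We use the telescoping sum of Del Moral (2004, Chapter 7). Here the test function applied to the sampling error at time $k$ depends on later parameters, and hence on that same error. We deal with this by bounding the error over all admissible continuations of the path.

We need Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Let $X^1,\dots,X^N$ be independent and put $\zeta(\psi)=N^{-1}\sum_i(\psi(X^i)-\mathbb E\psi(X^i))$. Consider a class of bounded functions with diameter $D$ and covering numbers $\mathsf N(u)$ in $\|\cdot\|_\infty$. Hoeffding's inequality shows that $\zeta$ has sub-Gaussian increments, and Dudley's inequality then gives
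$$\Big\|\sup_{\psi,\psi'}|\zeta(\psi-\psi')|\Big\|_p\le\frac{C_p}{\sqrt N}\Big(D+\int_0^D\sqrt{\log\mathsf N(u)}\,du\Big).\tag{20}$$

**Lemma 5.** *Let $\varphi:\Theta\times\mathcal X\to[-1,1]$ be measurable and 1-Lipschitz in its first argument. Then*
$$(\hat\eta_n-\mu_n^N)(\varphi(\theta_n^N,\cdot))=\sum_{k=0}^n\Delta_{k,n}+r_n,$$
*where $\Delta_{k,n}$ is $\mathcal G_k$-measurable, $\mathbb E[\Delta_{k,n}|\mathcal G_{k-1}]=0$, and*
$$\|\Delta_{k,n}\|_p\le C_p\delta^{n-k}N^{-1/2},\qquad\|r_n\|_p\le C_p(\gamma_{n+1}/N)^{1/2}.$$

*Proof.* Let $\eta_k=N^{-1}\sum_i\delta_{X_k^i}$, $\bar\eta_0=\mu_0$ and $\bar\eta_k=\hat\eta_{k-1}M_k$. Given $\mathcal G_{k-1}$, the $X_k^i$ are independent and $\eta_k$ has mean $\bar\eta_k$. Put $\zeta_k=\eta_k-\bar\eta_k$.

*Telescoping.* Along the realised path let $S_k(\eta)=\eta Q_{k,n}/\eta(V_{k,n})$. Then $S_n(\eta_n)=\hat\eta_n$, $S_0(\bar\eta_0)=\mu_n^N$ and $S_k(\bar\eta_k)=S_{k-1}(\eta_{k-1})$. Therefore
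$$\hat\eta_n-\mu_n^N=\sum_{k=0}^n\big[S_k(\eta_k)-S_k(\bar\eta_k)\big].\tag{21}$$

Fix $k$, put $j=n-k$, and condition on $\mathcal G_{k-1}$. For an admissible continuation $t=(t_{k+1},\dots,t_n)$ of $\theta_{0:k}^N$, define
$$\hat V_t=\frac{V_{k,n}}{\bar\eta_k(V_{k,n})},\qquad\psi_t=\hat V_t\,\Big(\bar Q_{k,n}\varphi-\frac{\bar\eta_k(Q_{k,n}\varphi)}{\bar\eta_k(V_{k,n})}\Big),$$
where the operators are computed along $t$ and $\varphi=\varphi(t_n,\cdot)$. Then $\bar\eta_k(\psi_t)=0$. The $k$th term of (21), applied to $\varphi(\theta^N_n,\cdot)$, equals $\zeta_k(\psi_t)/\eta_k(\hat V_t)$ at the realised continuation $t$.

*Bounds uniform in $t$.* By Lemmas 3 and 4, $\operatorname{osc}\log V_{k,n}\le\min\{C,\omega(j+1)\gamma_{k-1}\}$. Together with Lemma 4, this gives
$$\|\psi_t\|_\infty\le C\delta^j,\qquad\eta_k(\hat V_t)\ge C^{-1},\qquad|\eta_k(\hat V_t)^{-1}-1|\le C(j+1)\gamma_{k-1}.\tag{22}$$

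Write $\|t-t'\|=\max_i|t_i-t'_i|$. To compare $Q_{k,n}[t]$ with $Q_{k,n}[t']$, replace its $2j+1$ factors one at a time. By Lemma 3 and Assumption 4(i), each factor changes by at most $C(j+1)\|t-t'\|$ in operator norm on bounded functions. The product to its left is computed along one of the two paths and the product to its right along the other. By Lemma 4, both have norm at most $C$. Since the denominators in $\psi_t$ are bounded below,
$$\|\psi_t-\psi_{t'}\|_\infty\le C(j+1)^2\|t-t'\| .$$

*Chaining.* Let $t^\circ=(\theta_k^N,\dots,\theta_k^N)$, which is admissible and $\mathcal G_{k-1}$-measurable. All continuations lie in the ball of radius $\Gamma j\gamma_{k-1}$ about $t^\circ$, in a normed space of dimension $jd$. So, with $A=C(j+1)^3\gamma_{k-1}$, the class $\{\psi_t\}$ satisfies
$$\log\mathsf N(u)\le jd\log(1+2A/u)\le2jdA/u,\qquad D\le\min(2A,C\delta^j).$$
Apply (20) conditionally on $\mathcal G_{k-1}$:
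$$\Big\|\sup_t|\zeta_k(\psi_t-\psi_{t^\circ})|\Big\|_p\le C_p\sqrt{\frac{(j+1)A\delta^j}N}\le C_p(j+1)^2\delta^{j/2}\sqrt{\frac{\gamma_{k-1}}N}.\tag{23}$$

*Conclusion.* Set $\Delta_{k,n}=\zeta_k(\psi_{t^\circ})$. It is conditionally centred, and its moment bound follows from (22) and Hoeffding's inequality. The remainder of the $k$th term is
$$\frac{\zeta_k(\psi_t-\psi_{t^\circ})}{\eta_k(\hat V_t)}+\Delta_{k,n}\Big(\frac1{\eta_k(\hat V_t)}-1\Big).$$
By (22) and (23), its $L^p$ norm is at most $C_p(j+1)^2\delta^{j/2}(\gamma_{k-1}/N)^{1/2}$. By (4), $\gamma_{k-1}\le(j+3)\gamma_{n+1}$. Summing over $j$ bounds $r_n$. ∎

Proposition 2 follows by taking $\varphi$ independent of $\theta$ and using the triangle inequality.

### C.3 A perturbed Lyapunov argument

From here on we write $\theta_n,\mu_n$ for $\theta_n^N,\mu_n^N$, and $\gamma$ for $\gamma_{n+1}$. Then
$$\theta_{n+1}=\theta_n-\gamma(g_n+\xi_n),\qquad\xi_n=(\hat\eta_n-\mu_n)(\nabla U(\theta_n,\cdot)).$$
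Lemma 5 applies to each coordinate of $\nabla U/\max(L,\Gamma)$. It gives $\xi_n=\sum_{k\le n}\Delta_{k,n}+r_n$, with vector-valued terms obeying the same bounds. In particular $\|\xi_n\|_2\le CN^{-1/2}$.

The next lemma uses the perturbed Lyapunov function method of stochastic approximation (Benveniste et al., 1990; Kushner and Yin, 2003).

**Lemma 6.** *Let $\Psi_n,\mathcal E_n\ge0$ be integrable, with $\Psi_0$ deterministic, and let $P_n$ be a $\mathcal G_{n-1}$-measurable vector. Put $Y_n=\sqrt{\mathcal E_n}+|\xi_n|$, and suppose that*
$$\Psi_{n+1}\le\Psi_n-\gamma\mathcal E_n-\gamma\langle P_n,\xi_n\rangle+C\gamma^2Y_n|\xi_n|,\tag{24}$$
$$|P_n|^2\le C\min(\mathcal E_n,\Psi_n),\qquad|P_{n+1}-P_n|\le C\gamma Y_n .\tag{25}$$
*Then*
$$\sum_{k=1}^n\gamma_k\mathbb E\mathcal E_{k-1}\le2\Psi_0+\frac CN\sum_{k=1}^n\gamma_k^2 .$$
*If also $\mathcal E_k\ge\frac54\rho\Psi_k$ and $1/\gamma_{k+1}-1/\gamma_k\le\rho/2$ for all $k$, where $0<\rho\le1$, then*
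$$\mathbb E\Psi_n\le2\Psi_0\Pi_n(\rho)+C\gamma_n/(\rho N).$$

*Proof.* Let $Z_n=\sum_{k<n}\sum_{i\ge n}\gamma_{i+1}\Delta_{k,i}$. Then $Z_0=0$ and $\|Z_n\|_2\le C\gamma_{n+1}N^{-1/2}$. Moreover,
$$\gamma\xi_n=Z_n-Z_{n+1}+\gamma r_n+\sum_{i\ge n}\gamma_{i+1}\Delta_{n,i},$$
and the last sum is centred given $\mathcal G_{n-1}$. Put $s_n=\mathbb E[\Psi_n-\langle P_n,Z_n\rangle]$. By (24),
$$s_{n+1}\le s_n-\gamma\mathbb E\mathcal E_n-\mathbb E\langle P_{n+1}-P_n,Z_{n+1}\rangle-\gamma\mathbb E\langle P_n,r_n\rangle+C\gamma^2\mathbb E[Y_n|\xi_n|].$$
By (25) and Cauchy–Schwarz, the last three terms total at most $C\gamma(\gamma\,\mathbb E\mathcal E_n/N)^{1/2}+C\gamma^2/N$. Young's inequality and (25) now give
$$s_{n+1}\le s_n-\tfrac9{10}\gamma\,\mathbb E\mathcal E_n+\frac{C\gamma^2}N,\qquad|s_n-\mathbb E\Psi_n|\le\tfrac18\mathbb E\Psi_n+\frac{C\gamma^2}N .\tag{26}$$
Summing the first inequality, and using $s_n\ge-C\gamma_n^2/N$, proves the first claim.

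Under the further conditions, (26) gives $s_{n+1}\le(1-\rho\gamma)s_n+C\gamma^2/N$. The condition on the steps gives $(1-\rho\gamma)\gamma_n\le\gamma-\rho\gamma^2/2$. By induction,
$$s_n\le\Psi_0\Pi_n(\rho)+2C\gamma_n/(\rho N).$$
The second inequality in (26) completes the proof. ∎

### C.4 Proof of Theorem 2

**MD-LVM.** Appendix A.2 applies to each realisation of $(\theta_n)$. Take $\Psi_n$ and $\mathcal E_n$ from (17), and let
$$P_n=\nabla\Phi_n(\theta_n)=a(\theta_n^+-\theta_n)+(1+a)v_n .$$
The function $\Phi_n$ is non-negative, and its gradient is Lipschitz with constant $1+2a\le2$. Hence $|P_n|^2\le4\Psi_n$. Also $|P_n|^2+|v_n|^2\le CD_n\le C\mathcal E_n$. We have $|g_n|^2\le C\mathcal E_n$ as well, by (9) and Lemma 1(b) under (S1), and by Lemma 1(c) under (S2).

Since $\nabla\Phi_{n+1}-\nabla\Phi_n=-(1+a)\gamma v_n$,
$$|\nabla\Phi_{n+1}(\theta)-P_n|\le2|\theta-\theta_n|+2\gamma|v_n|\quad\text{for all }\theta.\tag{27}$$
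Taking $\theta=\theta_{n+1}$ completes the proof of (25). With $\theta'=\theta_n-\gamma g_n$, smoothness gives
$$\Phi_{n+1}(\theta_{n+1})\le\Phi_{n+1}(\theta')-\gamma\langle\nabla\Phi_{n+1}(\theta'),\xi_n\rangle+\gamma^2|\xi_n|^2 .$$
Lemma 2 and (27) at $\theta'$ now give (24). So Lemma 6 applies, with $\Psi_0\le5(f(\theta_0)+H)$.

Part (a) follows from (18) and the bound $F_n\le16\kappa\Psi_n$ of Lemma 1(a). Part (b) follows because Lemma 1(c) gives $|\nabla f(\theta_n)|^2\le1152\kappa\,\mathcal E_n$.

**SMCs-LVM.** For densities $\mu,\nu$ let $O=\frac12\operatorname{osc}\log(\mu/\nu)$. Pinsker's inequality gives
$$\Big(\int|\mu-\nu|\Big)^2\le\mathrm{KL}(\mu|\nu)+\mathrm{KL}(\nu|\mu)\le O\int|\mu-\nu| .$$
So $\int|\mu-\nu|\le O$ and $\mathrm{KL}(\mu|\nu)\le O^2$. Applied to two posteriors, this shows that $\nabla f$ is Lipschitz on $\Theta$ with constant $L+\Gamma^2\le2L$.

Put $y_n=|\theta_n-\theta_{n-1}|^2$ and $E=L(L+H)^2$. By (3), up to a constant,
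$$\log\frac{\mu_n}{\pi_{\theta_n}}=(1-\varepsilon_n)\big(U(\theta_n,\cdot)-U(\theta_{n-1},\cdot)\big)+\varepsilon_n\big(U(\theta_n,\cdot)-U(\theta_0,\cdot)+u_0\big).$$
Since $T_n\sqrt{\varepsilon_n}\le1$, this pair of densities has $O\le\sqrt{Ly_n}+(L+H)\sqrt{\varepsilon_n}$. Therefore
$$\max\big\{|g_n-\nabla f(\theta_n)|^2,\ L\,\mathrm{KL}(\mu_n|\pi_{\theta_n})\big\}\le2L^2y_n+2E\varepsilon_n.\tag{28}$$

Take $P_n=\nabla f(\theta_n)$ and
$$\Psi_n=f(\theta_n)+Ly_n+2E\varepsilon_n,\qquad\mathcal E_n=\tfrac12|P_n|^2+\tfrac14|g_n|^2+L^2y_n+E\varepsilon_n .$$
Then (25) holds, by (9) and the Lipschitz bound on $\nabla f$. By (8),
$$f(\theta_{n+1})+Ly_{n+1}\le f(\theta_n)-\gamma\langle P_n,g_n+\xi_n\rangle+3L\gamma^2\big(|g_n|^2+|\xi_n|^2\big).$$
Write $2\langle P_n,g_n\rangle=|P_n|^2+|g_n|^2-|g_n-P_n|^2$, and use (28) and $\gamma\le1/(12L)$. This gives (24).

We have $\Psi_0\le2R_0$ and $|P_n|^2\le2\mathcal E_n$, and (28) gives $\mathcal F(\theta_n,\mu_n)\le2\Psi_n$. Under Assumption 2, $\mathcal E_n\ge\min(\lambda,\frac12)\Psi_n\ge\frac54\rho\Psi_n$. Both parts now follow from Lemma 6. ∎

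### C.5 Proof of Corollary 1

We use the standard passage from a PL inequality to quadratic growth (Karimi et al., 2016). The function $f^+$ has a Lipschitz gradient and vanishes exactly on $\Theta^\star$. It satisfies
$$|\nabla f^+(\theta)|^2=|\nabla f(\theta^+)|^2\ge2\lambda f^+(\theta).$$
Along its gradient flow, $\sqrt{f^+}$ therefore tends to zero, and decreases by at least $\sqrt{\lambda/2}$ per unit of length. Hence
$$\operatorname{dist}(\theta,\Theta^\star)^2\le2f^+(\theta)/\lambda\le4f(\theta)/\lambda .$$
The first bound follows from Theorem 2(a). The second follows from Theorem 2(a), Proposition 2 and Pinsker's inequality. For the stated decreasing steps, $\Pi_n(\rho)\le(1+\rho\gamma_1n/2)^{-2}$ and $\gamma_n=O(1/n)$. ∎

## D Proof of (5)

We again drop the superscript $N$. Let $\bar\theta_n\in[-1/2,1/2]$ be the mean of $\Lambda_n$, so that $\mu_n(x)\propto e^{x\bar\theta_n/2}$. For $n\ge1$, the unweighted particle mean is $\tanh(\bar\theta_{n-1}/2)+\zeta_n$, where
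$$\mathbb E[\zeta_n|\mathcal G_{n-1}]=0,\qquad\mathbb E[\zeta_n^2]\ge\frac{1-\tanh^2(1/4)}N\ge\frac{15}{16N}.$$
Reweighting tilts the particles by $e^{x(\bar\theta_n-\bar\theta_{n-1})/2}$. As $x$ has variance at most one under any law, this moves the mean by at most $|\bar\theta_n-\bar\theta_{n-1}|/2$. Hence
$$\theta_{n+1}=\theta_n+\tfrac\gamma2\zeta_n+\gamma e_n,\qquad|e_n|\le|\theta_n|+\tfrac12|\bar\theta_{n-1}|+\tfrac14|\bar\theta_n| .$$

Let $s=\limsup_n\|\theta_n\|_2$. Since $\bar\theta_n$ is a geometrically weighted average of past iterates, $\limsup_n\|e_n\|_2\le2s$. Therefore
$$\mathbb E[\theta_n^2]+\frac{15\gamma^2}{64N}\le\big\|\theta_n+\tfrac\gamma2\zeta_n\big\|_2^2=\|\theta_{n+1}-\gamma e_n\|_2^2\le\mathbb E[\theta_{n+1}^2]+8\gamma s^2+o(1).$$
Averaging over $n$ and using the boundedness of $\theta_n$ gives $s^2\ge15\gamma/(512N)\ge\gamma/(35N)$. ∎
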